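\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Power means along sparse sets of sample sizes]{Characterizations of distributions by power means along sparse sets of sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n$ be the power mean of order $p$, $0<|p|\le 1$, of $X_1+\alpha,\dots,X_n+\alpha$, where the $X_j$ are i.i.d.\ real random variables and $\im\alpha>0$.
Okamura and Otobe showed that the fractional moments $E[M_1^\lambda]$ determine the distribution when $\alpha$ or $\lambda$ varies.
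We fix $\alpha$, $p$ and $\lambda$, with $\re\lambda\ne0$, and find all sets $N$ of sample sizes for which $(E[M_n^\lambda])_{n\in N}$ determines the distribution.
We assume that these expectations exist and, if $p>0$, that some moment of order greater than $p$ is finite.
Such sets exist exactly when $p\ne1$, $\lambda/p\notin\mathbb N$ and $|\re(1/\lambda)|\ge1/2$.
They are then the infinite sets if $p<0$, and the sets with $\sum_{n\in N}n^{-1/(2-p)}=\infty$ if $0<p<1$.
As an application, for $p<0$ only the Cauchy and degenerate distributions give the same value of $E[M_n]$ for infinitely many $n$.
\end{abstract}

\maketitle

\section{Introduction}

The expectation of the arithmetic mean of an i.i.d.\ sample is the same for all sample sizes, so it reveals only one number attached to the distribution.
For a non-linear mean the expectation usually changes with the sample size.
One may then ask whether the resulting sequence identifies the distribution, and how many of its terms are needed.

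We study this question for complex-valued power means.
Let $\mathbb H$ be the upper half-plane and let $0<|p|\le1$.
For i.i.d.\ copies $Z_1,Z_2,\dots$ of an $\mathbb H$-valued random variable $Z$, put
\[ M_n:=\Bigl(\frac1n\sum_{j=1}^n Z_j^p\Bigr)^{1/p}. \]
A real random variable $X$ is treated by taking $Z=X+\alpha$ with $\alpha\in\mathbb H$.
These means were investigated by Akaoka, Okamura and Otobe \cite{AOO}.
Using fractional calculus, Okamura and Otobe \cite{OO} obtained two kinds of results.
The first is a characterization \cite[Theorems 4.4 and 4.7]{OO}, which extends \cite{Ok}: the fractional moments $E[M_1^\lambda]=E[(X+\alpha)^\lambda]$ identify the distribution of $X$ if $\alpha$ or $\lambda$ runs through a determining set for the relevant holomorphic functions.
No moment assumption is needed when $\re\lambda<0$.
The second is an invariance property \cite[Theorems 5.1 and 5.4]{OO}: $E[M_n]$ does not depend on $n$ or $p$ for the Poincar\'e distributions on $\mathbb H$, and, for $p<0$, for the Cauchy distributions.
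The Cauchy case goes back to \cite{AOO}.

We extend the characterization from $n=1$ to general sample sizes.
For fixed $n$ and varying $\lambda$ this is easy (Proposition \ref{prop:fixed-n}).
Our main result, Theorem \ref{thm:main}, shows that a {\it single} pair $(\alpha,\lambda)$ can suffice when $n$ varies, and it describes the determining sets of sample sizes completely.
Let $\re\lambda\ne0$ and $N\subset\mathbb N$.
Consider the distributions on $\mathbb R$ for which $E[M_n^\lambda]$ exists for $n\in N$ and which, if $p>0$, have a finite moment of some order greater than $p$.
They are determined by $(E[M_n^\lambda])_{n\in N}$ if and only if $p\ne1$, $\lambda/p\notin\mathbb N$, $|\re(1/\lambda)|\ge1/2$, and
\[ N\text{ is infinite}\quad(-1\le p<0),\qquad\qquad \sum_{n\in N}n^{-1/(2-p)}=\infty\quad(0<p<1). \]
If $p<0$ and $\re\lambda<0$, this covers all distributions on $\mathbb R$.
The choice $\lambda=1$ gives a characterization by the expectations of the power means themselves.
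It also yields converses to the invariance theorems of \cite{AOO,OO}; see Corollary \ref{cor:Cauchy} and Theorem \ref{thm:Poincare}.

The exponent $1/(2-p)$ can be guessed as follows.
Put $q=\lambda/p$ and $\phi(u)=E[\exp(-u(-iZ)^p)]$.
Formally, $n^qE[M_n^\lambda]$ is a constant multiple of $\int_0^\infty\phi(u)^n\,d(u^{-q})$.
In the variable $-\log\phi(u)$, this is a Laplace transform evaluated at $n$.
Since $\phi$ is holomorphic in a sector of opening $(1-p)\pi$, that transform should be holomorphic in a sector of opening $(2-p)\pi$, where the Blaschke condition reads $\sum n^{-1/(2-p)}<\infty$.
There are two obstacles to making this a proof.
The change of variable is only available near $u=0$, so we obtain a truncated transform, which is small on $N$ but need not vanish there.
In the other direction, a counterexample must solve infinitely many non-linear equations and still be a probability measure on $\mathbb R$.

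Characterizations of positive random variables by fractional moments, or by translated fractional moments, are found in Lin \cite{Lin} and Lin and Hu \cite{LH}.
As in \cite{OO}, the data there are linear in the distribution.
The closest non-linear problem is Klebanov's problem of recovering a real distribution from the absolute moments of its partial sums; see Braverman, Mallows and Shepp \cite{BMS} and Il'inskii and Chistyakov \cite{IC}.
There uniqueness can fail even when all $n$ are used.
The idea of taking the value of the transform as the variable of integration comes from that literature.
The use of Blaschke products follows the classical proof of the M\"untz--Sz\'asz theorem \cite[Chapter 15]{Ru}.
Comparing truncated Laplace transforms in different directions is a familiar device in summability theory; see Malgrange and Ramis \cite{MR}.

Section \ref{sec:frac} collects basic facts on fractional moments of power means.
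Sections \ref{sec:neg} and \ref{sec:pos} contain the results needed for $p<0$ and $p>0$, respectively.
The main theorem is proved in Section \ref{sec:char}.
Section \ref{sec:appl} returns to the Cauchy, $t$- and Poincar\'e distributions.

\subsection{Notation}

Logarithms and powers are principal, and $\mathbb N=\{1,2,\dots\}$.
Let $\Sigma(\omega):=\{z\ne0:|\arg z|<\omega\}$.
The letters $c,C$ denote positive constants which may change from line to line.
We always assume $0<|p|\le1$ and $\re\lambda\ne0$, and we put
\[ q:=\frac\lambda p,\quad \kappa:=\frac{|p|\pi}2,\quad \theta:=\frac\pi2-\kappa,\quad \Theta:=\frac\pi2+\theta,\quad \rho:=\frac1{2-|p|}. \]
Thus $\rho\Theta=\pi/2$ and $(1-\rho)\Theta=\theta$.
For an $\mathbb H$-valued $Z$, let
\[ W:=(-iZ)^p\in\Sigma(\kappa),\quad S_n:=\sum_{j=1}^n(-iZ_j)^p,\quad \phi(u):=E[e^{-uW}], \]
and let $m:=E[W]\in\Sigma(\kappa)$ when $W\in L^1$.
If $|p|<1$, then $\phi$ is holomorphic and bounded by $1$ on $\Sigma(\theta)$.
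We have
\begin{equation}\label{eq:MS}
M_n=i(S_n/n)^{1/p}\in\mathbb H,\qquad M_n^\lambda=i^\lambda(S_n/n)^q,
\end{equation}
and $|S_n^q|$ is comparable to $|S_n|^{\re q}$.
A tilde marks the objects attached to a second random variable $\tilde Z$.
When $Z=X+\alpha$, an affine change of $X$ reduces all our questions to $\alpha=i$, and we assume this in the proofs.

\section{Fractional moments of power means}\label{sec:frac}

We write $Z\sim\tilde Z$ if $E[e^{itZ}]=E[e^{it\tilde Z}]$ for all $t\ge0$.
For real $X$ and $\tilde X$, the relation $X+\alpha\sim\tilde X+\alpha$ means that $X$ and $\tilde X$ have the same distribution.

\begin{Lem}\label{lem:equiv}
The following are equivalent:
(a) $Z\sim\tilde Z$;
(b) $\phi=\tilde\phi$ on $(0,\infty)$;
(c) $E[f(Z)]=E[f(\tilde Z)]$ for every bounded holomorphic $f$ on $\mathbb H$.
\end{Lem}

\begin{proof}
Clearly (c) implies (a) and (b), and (a) is (b) with $p=1$.
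So it suffices to derive (c) from (b).
Let $Y:=1/(1+W)$.
Since $(k-1)!\,E[Y^k]=\int_0^\infty u^{k-1}e^{-u}\phi(u)\,du$, we have $E[g(Y)]=E[g(\tilde Y)]$ for polynomials $g$.
The map $Z\mapsto Y$ is conformal from $\mathbb H$ onto an intersection $G$ of two open discs, and $1/2\in G$.
If $g$ is bounded and holomorphic on $G$ and $0<r<1$, then $g(\frac12+r(y-\frac12))$ is a uniform limit of polynomials on $\overline G$, by Runge's theorem.
Letting $r\to1$ gives (c).
\end{proof}

The next formula is a variant of \cite[Theorems 2.5 and 3.4]{OO} which covers both signs of $\re q$.

\begin{Lem}\label{lem:frac}
Let $|p|<1$ and $S_n^q\in L^1$, and let $k\ge0$ be an integer with $k>\re q$.
Let $\mathcal C$ be a piecewise smooth path from $0$ to $\infty$ in $\Sigma(\theta/2)$ along which $|du|\le C\,d|u|$.
Then
\[ E[S_n^q]=\frac{(-1)^k}{\Gamma(k-q)}\int_{\mathcal C}u^{k-q-1}(\phi^n)^{(k)}(u)\,du, \]
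and the integral converges absolutely.
\end{Lem}

\begin{proof}
For $u\in\Sigma(\theta/2)$ and $w\in\Sigma(\kappa)$ we have $\re(uw)\ge\sin(\theta/2)|u||w|$.
By Cauchy's theorem, $\int_{\mathcal C}u^{k-q-1}w^ke^{-uw}du=\Gamma(k-q)w^q$, and the integral of the absolute value is at most $C|w|^{\re q}$.
Put $w=S_n$ and apply Fubini's theorem.
\end{proof}

We shall use the following integrability condition:
\begin{equation}\label{eq:I}
\begin{cases}
E[|W|^{\re q}]<\infty & \text{if }\re q>0,\\
E[(\re S_{n_0})^{\re q}]<\infty\ \text{ for some }n_0 & \text{if }\re q<0.
\end{cases}
\end{equation}

\begin{Lem}\label{lem:mean}
(i) Assume that $|p|<1$, or that $p=-1$ and $Z=X+i$.
If $S_n^q\in L^1$ for some $n$, then \eqref{eq:I} holds.\\
(ii) Let $W,\tilde W\in L^1$ satisfy \eqref{eq:I}, and let $|\re(1/\lambda)|\ge1/2$.
If $E[S_n^q]=E[\tilde S_n^q]$ for infinitely many $n$, then $m=\tilde m$.
\end{Lem}

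\begin{proof}
(i) Write $W_j=(-iZ_j)^p$.
For $|p|<1$, the claim follows from
\begin{equation}\label{eq:comparable}
\cos\kappa\sum_{j\le n}|W_j|\le\re S_n\le|S_n|\le\sum_{j\le n}|W_j|.
\end{equation}
For $p=-1$, we have $\re W=|W|^2\le1$, and we may suppose $b:=-\re q>0$.
Then $P(|W|\le t)^n\le P(|S_n|\le nt)\le Ct^b$.
Hence $P(\re S_{3n}\le t)\le P(|W|^2\le t)^{3n}\le Ct^{3b/2}$, which gives \eqref{eq:I} with $n_0=3n$.

(ii) If $\re q>0$, then $|S_n/n|^{\re q}\le1+\frac1n\sum_{j\le n}|W_j|^{\max(1,\re q)}$.
If $\re q<0$ and $n\ge n_0$, then Jensen's inequality gives $|S_n/n|^{\re q}\le E[(\re S_{n_0}/n_0)^{\re q}\mid\re S_n]$.
In both cases $(S_n/n)^q$ is uniformly integrable for large $n$.
By the law of large numbers, $m^q=\tilde m^q$.
Thus $\log m-\log\tilde m=2\pi ijp/\lambda$ for some $j\in\mathbb Z$.
Taking imaginary parts, $2\pi|jp\re(1/\lambda)|<2\kappa=|p|\pi$, so $j=0$.
\end{proof}

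\section{Power means of negative order}\label{sec:neg}

If $p<0$ and $Z=X+\alpha$, then $W$ is bounded.
In this situation an expansion in powers of $1/n$ is enough.

\begin{Thm}\label{thm:neg}
Let $q\notin\mathbb N$ and $|\re(1/\lambda)|\ge1/2$.
Assume that $W$ and $\tilde W$ are bounded and satisfy \eqref{eq:I}.
If $E[M_n^\lambda]=E[\tilde M_n^\lambda]$ for infinitely many $n$, then $Z\sim\tilde Z$.
\end{Thm}

\begin{proof}
By Lemma \ref{lem:mean}, $m=\tilde m$.
Define the cumulants $c_j$ by $\log E[e^{t(W-m)}]=\sum_{j\ge2}c_jt^j/j!$.
If $c_j=\tilde c_j$ for all $j$, then the entire functions $\phi$ and $\tilde\phi$ coincide, and Lemma \ref{lem:equiv} applies.
Suppose instead that $l\ge2$ is the least index with $c_l\ne\tilde c_l$.

Let $A_n:=S_n/n$ and $B_n:=\{\re A_n<\re m/2\}$.
By Hoeffding's inequality, $P(B_n)$ is exponentially small.
So is $E[|A_n^q|;B_n]$.
This is clear if $\re q>0$, and for $\re q<0$ this expectation is at most
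\[ Cn^{|\re q|}\,E[(\re S_{n_0})^{\re q}]\;P\bigl(\re(S_n-S_{n_0})<n\re m/2\bigr). \]
Outside $B_n$ we apply Taylor's formula to $w^q$ at $m$.
Since $E[|A_n-m|^{2l}]=O(n^{-l})$, we obtain
\[ E[A_n^q]=\sum_{j=0}^{2l-1}\binom qj m^{q-j}E[(A_n-m)^j]+O(n^{-l}). \]
The moment $E[(A_n-m)^j]$ is the sum of $\prod_{I}c_{|I|}n^{1-|I|}$ over all partitions of $\{1,\dots,j\}$ into blocks $I$ of size at least $2$.
A partition contributes equally for $W$ and $\tilde W$ unless it has a block of size at least $l$.
In the latter case it contributes $O(n^{-l})$, unless it consists of a single block of size $l$.
Hence
\[ E[A_n^q]-E[\tilde A_n^q]=\binom ql m^{q-l}(c_l-\tilde c_l)\,n^{1-l}+O(n^{-l}). \]
As $\binom ql\ne0$, this is non-zero for all large $n$, which contradicts the assumption by \eqref{eq:MS}.
\end{proof}

\section{Power means of positive order}\label{sec:pos}

For $p>0$, the variable $W$ may have only finitely many moments, and the argument above breaks down.
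In this section $0<|p|<1$, so that $0<\theta<\pi/2$ and $1/2<\rho<1$.
Negative $p$ is allowed in the first two subsections, for use in Section \ref{sec:appl}.

\subsection{Truncated Laplace transforms}

For $0<\eta\le1/2$ and $\delta>0$ with $(2\delta)^\eta<\theta/2$, let
\[ \Omega:=\{v:0<|v|<2\delta,\ |\arg v|<\theta-|v|^\eta\}. \]

\begin{Prop}\label{prop:Muntz}
Let $h$ be bounded and holomorphic on $\Omega$, let $\re m>0$, and let $\sum_{n\in N}n^{-\rho}=\infty$.
If $\int_0^\delta e^{-nmv}h(v)\,dv=O(e^{-cn})$ for $n\in N$, then $h=0$.
\end{Prop}

\begin{proof}
For $s\in\{0,\pm\theta/2\}$, put $L_s(z):=\int_0^{\delta e^{is}}e^{-zv}h(v)\,dv$.
Let $\beta:=\pi/2+\theta/4$, and fix $\omega\in(\pi/2-\theta/4,\pi/2)$ with $\omega>|\arg m|$.
Let $T\ge1$.
The constants $C_T$ may depend on $T$, while $c_1,c_2,c_3,C_1$ do not.

{\it Step 1: a transform with a moving endpoint.}
Let $\chi(u):=u/(1+u^{\eta/2})$.
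For $u=re^{i\vartheta}$ with $|\vartheta|\le\theta$, we have $|\chi(u)|\le r$ and
$\arg\chi(u)=\vartheta-r^{\eta/2}\sin(\eta\vartheta/2)+O(r^\eta)$.
So there is $r_0\in(0,\delta)$ such that $\chi(u)\in\Omega$ whenever $0<r\le r_0$.
For $z\in\overline{\Sigma(\Theta)}$ we have $|\arg z^{1-\rho}|\le\theta$, and we can define
\[ v_T(z):=\chi\Bigl(\frac{T}{T/r_0+z^{1-\rho}}\Bigr),\qquad f(z):=\int_0^{v_T(z)}e^{-zv}h(v)\,dv, \]
integrating along a segment.
The function $f$ is holomorphic on $\Sigma(\Theta)$ and continuous on its closure.
As $z\to\infty$,
\[ zv_T(z)=Tz^\rho+O(|z|^{\rho_1}),\qquad\rho_1:=\rho-(1-\rho)\eta/2. \]
Since $\re z^\rho\ge0$, it follows that $|f(z)|\le C_T\exp(C_T|z|^{\rho_1})$.
Fix $\rho_2\in(\rho_1,\rho)$ and put $J(z):=\exp(-z^{\rho_2})$.
Then $J$ and $fJ$ are $O(\exp(-c|z|^{\rho_2}))$ on $\overline{\Sigma(\Theta)}$.

We claim that
\begin{equation}\label{eq:jump}
|f(z)-L_s(z)|\le C_Te^{-c_1T|z|^\rho}\quad\text{if }|\arg z|\le\beta\text{ and }|\arg z+s|\le\omega.
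\end{equation}
To see this, join $v_T(z)$ to $|v_T(z)|e^{is}$ by a circular arc, and continue radially to $\delta e^{is}$.
This path lies in $\Omega$.
For large $|z|$, its points $v$ satisfy $|zv|\ge T|z|^\rho/2$, and $\arg z+\arg v$ lies between $\rho\arg z+o(1)$ and $\arg z+s$.
Since $\max(\rho\beta,\omega)<\pi/2$, we get $\re(zv)\ge c_1T|z|^\rho$, which proves \eqref{eq:jump}.

{\it Step 2: division by Blaschke products.}
For $\re a>0$ and $b_a(\zeta):=(a-\zeta)/(\bar a+\zeta)$, we have
\begin{equation}\label{eq:Blaschke}
|b_a(\zeta)|^2=1-\frac{4\re a\re\zeta}{|\bar a+\zeta|^2},\qquad |b_a(\zeta)|^{-2}=1+\frac{4\re a\re\zeta}{|a-\zeta|^2}.
\end{equation}
Let $a_n:=(nm)^\rho$, so that $\re(1/a_n)$ is a positive constant times $n^{-\rho}$.
Let $\tau>0$.
By the divergence of the series, there are finite sets $N_j\subset N\cap[j,\infty)$ such that the sums $\sum_{n\in N_j}\re(1/a_n)$ are at most $\tau$ and tend to $\tau$ as $j\to\infty$.
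Put $B_j(z):=\prod_{n\in N_j}b_{a_n}(z^\rho)$.
This function has modulus $1$ on $\partial\Sigma(\Theta)$ and at infinity.
Its zeros are simple and lie at $nm$, $n\in N_j$.
By \eqref{eq:Blaschke},
\begin{equation}\label{eq:Blimit}
\lim_{j\to\infty}|B_j(z)|=\exp(-2\tau\re z^\rho).
\end{equation}
On $\partial\Sigma(\omega)$ we have $|a_n-z^\rho|\ge c|a_n|$, so $|B_j(z)|^{-1}\le\exp(C_1\tau|z|^\rho)$ there, with $C_1$ independent of $\tau$ and $j$.
We now choose $\tau:=c_1T/C_1$.

Next we show that
\begin{equation}\label{eq:Bprime}
|B_j'(nm)|\ge\exp\bigl(-C_Tn^\rho\log(n+1)\bigr),\qquad n\in N_j.
\end{equation}
The derivative of the $n$-th factor has modulus at least $c/n$ at $nm$.
There are at most $C_Tn^\rho$ other indices $l\in N_j$ with $l\le2n$, and each contributes a factor of modulus at least $|l^\rho-n^\rho|/(l^\rho+n^\rho)\ge c/n$.
For $l>2n$ we have $|a_l-a_n|\ge c|a_l|$, so by \eqref{eq:Blaschke} the product of these factors has modulus at least $\exp(-C_Tn^\rho)$.
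This proves \eqref{eq:Bprime}.

Let $|\arg z_0|=\beta$ and $|z_0|\ge1$.
The residue theorem on $\Sigma(\Theta)$ and on $\Sigma(\omega)$ gives
\begin{align*}
\frac{f(z_0)J(z_0)}{B_j(z_0)}
={}&\frac1{2\pi i}\int_{\partial\Sigma(\Theta)}\frac{fJ}{B_j}\,\frac{dz}{z-z_0}
-\frac1{2\pi i}\int_{\partial\Sigma(\omega)}\frac{(f-L_0)J}{B_j}\,\frac{dz}{z-z_0}\\
&-\sum_{n\in N_j}\frac{L_0(nm)J(nm)}{B_j'(nm)(nm-z_0)}.
\end{align*}
All three terms are bounded uniformly in $j$ and $z_0$.
For the second we use \eqref{eq:jump} and the choice of $\tau$.
For the third we use \eqref{eq:Bprime} and $L_0(nm)=O(e^{-cn})$.
By \eqref{eq:Blimit}, $f(z)J(z)\exp(2\tau z^\rho)$ is therefore bounded on $\partial\Sigma(\beta)$.
Its order is at most $\rho<\pi/(2\beta)$, so it is bounded on $\Sigma(\beta)$ by the Phragm\'en--Lindel\"of theorem.
Together with \eqref{eq:jump}, this yields
\begin{equation}\label{eq:decay}
|L_{\mp\theta/2}(z)|\le C_Te^{-c_2T|z|^\rho},\qquad0\le\pm\arg z\le\beta.
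\end{equation}

{\it Step 3: inversion.}
Let $v>0$ be small and let $R:=v^{-1/(1-\rho)}$.
Then $Rv=R^\rho=v^{-\pi/(2\theta)}$.
By Cauchy's formula,
\[ 2\pi i\,h(v)=\oint h(w)\frac{e^{-R(w-v)}}{w-v}\,dw, \]
where the contour is the boundary of $\Sigma(\theta/2)\cap\{|w|<\delta\}$.
The circular arc contributes $O(e^{-cR})$.
If $\arg w=\mp\theta/2$, then $\re(e^{\pm i\beta}(w-v))\ge v\sin(\theta/4)$.
Hence the kernel equals $\int e^{-z(w-v)}dz$, taken along the ray $z=R+re^{\pm i\beta}$, $r\ge0$.
The two segments thus contribute, up to sign, $\int e^{zv}L_{\mp\theta/2}(z)\,dz$ along these rays.
There $|z|\ge R/2$ and $|e^{zv}|=e^{Rv-rv\sin(\theta/4)}$.
By \eqref{eq:decay},
\[ |h(v)|\le Ce^{-cR}+C_Tv^{-1}\exp\bigl((1-c_3T)R^\rho\bigr). \]
Since $T$ is arbitrary, $g(\zeta):=h(\chi(\zeta^{-2\theta/\pi}))$ is $O(e^{-A\zeta})$ as $\zeta\to+\infty$, for every $A>0$.
Moreover, $g$ is bounded and holomorphic on a closed half-plane $\re\zeta\ge\zeta_0>0$.
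Applying the Phragm\'en--Lindel\"of theorem to its two quadrants, and then to the half-plane, gives $|g(\zeta)e^{A(\zeta-\zeta_0)}|\le\sup|g|$ for every $A$.
Hence $g=0$, and so $h=0$.
\end{proof}

\subsection{The divergent case}

We now write $E[S_n^q]$ as a truncated Laplace transform.

\begin{Prop}\label{prop:inversion}
Let $q\notin\mathbb N$, and let $k$ be the least non-negative integer greater than $\re q$.
Assume \eqref{eq:I}, and that $W\in L^{1+2\eta}$ with $0<\eta\le1/2$.
For every sufficiently small $\delta$, there are a holomorphic map $Q:\Omega\to\Sigma(\theta)$ and a bounded holomorphic function $h$ on $\Omega$ such that
\[ \phi(Q(v))=e^{-mv},\qquad\lim_{v\to0}\frac{Q(v)}v=1,\qquad h^{(k+1)}=\frac{Q^{-q}}{\Gamma(1-q)}, \]
and
\begin{equation}\label{eq:Laplace}
E[S_n^q]=(nm)^{k+2}\int_0^\delta e^{-nmv}h(v)\,dv+O(e^{-cn}),\qquad n\to\infty.
\end{equation}
\end{Prop}

\begin{proof}
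On $\Sigma(\theta)$ we have $|\phi'(u)+m|\le2|u|^{2\eta}E[|W|^{1+2\eta}]$.
So $V:=-m^{-1}\log\phi$ satisfies $V'(u)=1+O(|u|^{2\eta})$ and $V(u)=u+O(|u|^{1+2\eta})$ near $0$.
In particular, $V$ is injective on the convex set $\Sigma(\theta)\cap\{|u|<r\}$ for small $r$.
For $v\in\Omega$, the closed disc with center $v$ and radius $|v|^{1+\eta}/2$ lies in $\Sigma(\theta)$.
If $\delta$ is small, Rouch\'e's theorem shows that $V$ takes the value $v$ in this disc.
We let $Q:=V^{-1}$ on $\Omega$.

Apply Lemma \ref{lem:frac} to the path formed by $Q((0,\delta])$ and the ray $\{tQ(\delta):t\ge1\}$.
The ray contributes at most $CE[|S_n|^{\re q}e^{-c|S_n|}]$.
If $\re q>0$, this is at most $CE[e^{-c\re W/2}]^n$.
If $\re q<0$, it is at most $CE[(\re S_{n_0})^{\re q}]\,E[e^{-c\re W}]^{n-n_0}$.
Therefore $E[S_n^q]=\Lambda(e^{-nmv})+O(e^{-cn})$, where
\[ \Lambda(g):=\frac{(-1)^k}{\Gamma(k-q)}\int_0^\delta Q^{k-q-1}\,(\partial_Q^kg)\,Q'\,dv,\qquad\partial_Q:=\frac1{Q'(v)}\frac d{dv}. \]
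Expanding $\partial_Q^k$, we write $\Lambda(g)=\int_0^\delta\sum_lb_l\,g^{(l)}dv$, where $l=0$ if $k=0$ and $1\le l\le k$ otherwise.
Each $b_l$ is integrable on $(0,\delta)$.
This is clear for $k=0$.
For $k\ge1$, the absolute convergence in Lemma \ref{lem:frac} shows that $\sum_l(-nm)^lb_l$ is integrable for $n=1,\dots,k$, and the matrix $((-nm)^l)_{1\le n,l\le k}$ is invertible.

Let $h(v):=0$ for $v\le0$, and
\[ h(v):=\sum_l(-1)^l\int_0^{\min(v,\delta)}b_l(t)\frac{(v-t)^{k+1-l}}{(k+1-l)!}\,dt,\qquad v>0. \]
Then $h$ is continuous and of polynomial growth, and $\Lambda=h^{(k+2)}$ in the sense of distributions.
Also $\Lambda(e^{-zv})=z^{k+2}\int_0^\infty e^{-zv}h(v)\,dv$ for $\re z>0$.
This gives \eqref{eq:Laplace}.

Let $g_1\in C_c^\infty((0,\delta))$ and $g(v):=\int_v^\delta g_1$.
Since $h$ vanishes on the negative axis, $\Lambda(g)=\langle h^{(k+1)},g_1\rangle$.
On the other hand,
\[ \Lambda(g)=\frac1{\Gamma(1-q)}\int_0^\delta Q^{-q}g_1\,dv. \]
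For $k\ge1$, this follows from $k-1$ integrations by parts, because $\partial_Qg=-g_1/Q'$ has compact support.
For $k=0$, it follows from one integration by parts, because $Q^{-q}\to0$ at $0$.
Hence $h^{(k+1)}=Q^{-q}/\Gamma(1-q)$ on $(0,\delta)$.
So $h|_{(0,\delta)}$ extends holomorphically to the simply connected domain $\Omega$.
There $h^{(k+1)}=O(|v|^{-k-1/2})$.
Integrating $k+1$ times from $\delta/2$, along the real axis and then along circular arcs, we find that the extension is bounded.
\end{proof}

\begin{Thm}\label{thm:pos}
Let $0<|p|<1$, $q\notin\mathbb N$ and $|\re(1/\lambda)|\ge1/2$.
Assume that $W,\tilde W\in L^r$ for some $r>1$, and that $\sum_{n\in N}n^{-\rho}=\infty$.
If $E[M_n^\lambda]$ and $E[\tilde M_n^\lambda]$ exist and are equal for all $n\in N$, then $Z\sim\tilde Z$.
\end{Thm}

\begin{proof}
By Lemma \ref{lem:mean}, both variables satisfy \eqref{eq:I}, and $m=\tilde m$.
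Apply Proposition \ref{prop:inversion} to both, with the same $\eta$ and $\delta$.
Proposition \ref{prop:Muntz} shows that $h=\tilde h$.
Hence $Q^{-q}=\tilde Q^{-q}$, and $Q=\tilde Q$ because $Q/\tilde Q\to1$ at $0$.
So $\phi=\tilde\phi$ on the open set $Q(\Omega)$, and thus on $\Sigma(\theta)$.
Lemma \ref{lem:equiv} completes the proof.
\end{proof}

\subsection{The convergent case}

In this subsection $0<p<1$ and $\sum_{n\in N}n^{-\rho}<\infty$.
Fix $\sigma\in(2\rho-1,\rho)$.
We write $\mathcal E(v)$ for $\exp(-c|v|-c|v|^{-\sigma})$, where $c$ may again change from line to line.

\begin{Lem}\label{lem:flat}
Let $0<\omega<\pi/2$ and $A>0$, and put $G:=\{v\in\Sigma(\omega):|\arg v|<\theta+A|v|\}$.
There are linearly independent holomorphic functions $h_1,\dots,h_4$ on $\Sigma(\pi/2)$ such that $|h_j|\le C\mathcal E$ on $G$ and $\int_0^\infty e^{-nv}h_j(v)\,dv=0$ for all $n\in N$.
\end{Lem}

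\begin{proof}
Let $a_n:=(n+1)^\rho$.
On $\Sigma(\pi)$ we have $|a_n+z^\rho|\ge a_n\sin(\rho\pi)$.
So $B(z):=\prod_{n\in N}b_{a_n}(z^\rho)$ converges there, $B\not\equiv0$, and \eqref{eq:Blaschke} gives
\[ \log|B(z)|\le C\max(0,-\re z^\rho). \]
Put $K_j(z):=B(z)\exp(-jz^\sigma)$ and
\[ h_j(v):=\frac{e^{-v}}{2\pi i}\int e^{zv}K_j(z)\,dz. \]
The contour comes from infinity along $\arg z=-\beta$, follows $|z|=R$ counterclockwise, and leaves along $\arg z=\beta$.
Here $R\ge0$ and $\pi/2+|\arg v|<\beta<\pi$.
Since $\log|K_j(z)|\le C(1+|z|^\rho)$, the integral converges and does not depend on $R$ or $\beta$.

For $v\in G$ bounded away from $0$, a fixed contour with $R=0$ gives $|h_j(v)|\le Ce^{-\re v}$.
For small $v\in G$, take $R=1/|v|$ and $\beta=\Theta+2A|v|$.
On this contour,
\[ \re(zv)\le2-c|v|^2|z|,\qquad\re z^\sigma\ge c|z|^\sigma,\qquad\log|B(z)|\le C|v||z|^\rho. \]
For every $\varepsilon>0$ we have $|v||z|^\rho\le\varepsilon|v|^2|z|+\varepsilon^{-1}|z|^{2\rho-1}$, and $2\rho-1<\sigma$.
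Hence the integrand is at most $C\exp(-c|z|^\sigma)$ in modulus, and $|h_j(v)|\le C\exp(-c|v|^{-\sigma})$.

Finally, for $v>0$ take $R=0$ and $\beta=\Theta$.
Fubini's theorem and Cauchy's formula on $\Sigma(\Theta)$ give $\int_0^\infty e^{-xv}h_j(v)\,dv=K_j(x+1)$ for $x>0$.
This vanishes on $N$, and it also shows that the $h_j$ are linearly independent.
\end{proof}

The next lemma realizes a perturbation of $\phi$ by a real perturbation of the density.
Let $w(x):=((1-ix)/2)^p$ and $\ell:=\mathbb R+i/2$, and fix an integer $d>4/p+1$.

\begin{Lem}\label{lem:real}
Let $D$ be holomorphic in a neighborhood of $\overline{\Sigma(\theta)}\setminus\{0\}$, and assume that on this set
\begin{equation}\label{eq:Dbound}
|D^{(j)}(u)|\le K\mathcal E(u)e^{-\re u},\qquad0\le j\le d.
\end{equation}
(i) There is a complex measure $\Pi$ on $\ell$, given by \eqref{eq:Pi} below, such that $\int(1+|y|)^4|\Pi|(dy)\le CK$ and $D(u)=\int e^{-uw(y)}\Pi(dy)$ for $u>0$.\\
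(ii) If $\int y^j\,\Pi(dy)=0$ for $j=0,1,2$, then there is a real function $g$ such that $|g(x)|\le CK(1+x^2)^{-2}$, $\int_{\mathbb R}g\,dx=0$, and $D(u)=\int_{\mathbb R}e^{-uw(x)}g(x)\,dx$ for $u>0$.
\end{Lem}

\begin{proof}
(i) The curve $w(\ell)=\{\zeta^p:\re\zeta=3/4\}$ consists of an upper arc $\mathcal K_+$ and a lower arc $\mathcal K_-$, both running from $w_0:=(3/4)^p<1$ to infinity.
If $z=\zeta^p\in\mathcal K_\pm$ and $|\arg\zeta|=\pi/2-s$, then
\[ \re(e^{\pm i\theta}z)=w_0\frac{\sin(ps)}{(\sin s)^p}\le w_0\sin\frac{p\pi}2=w_0\cos\theta, \]
because the logarithmic derivative of the fraction is $p(\cot(ps)-\cot s)>0$ on $(0,\pi/2]$.
Thus $\re(tz)\le w_0\re t$ for $\arg t=\pm\theta$ and $z\in\mathcal K_\pm$.
For $u>0$, Cauchy's formula gives
\[ 2\pi i\,D(u)=\int_{\partial\Sigma(\theta)}D(t)\frac{e^{w_0(t-u)}}{t-u}\,dt. \]
On $\arg t=\pm\theta$, the kernel equals $-\int_{\mathcal K_\pm}e^{z(t-u)}dz$.
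We interchange the integrals and integrate by parts $d$ times in $t$.
This gives
\begin{equation}\label{eq:Pi}
D(u)=\sum_\pm\frac{\pm1}{2\pi i}\int_{\mathcal K_\pm}e^{-uz}\Bigl((-z)^{-d}\int_0^{\infty e^{\pm i\theta}}e^{tz}D^{(d)}(t)\,dt\Bigr)dz.
\end{equation}
The substitution $z=w(y)$ defines $\Pi$.
The expression in parentheses is $O(K|z|^{-d})$, and $1+|y|\le C|z|^{1/p}$.
The bound on $\Pi$ follows from the choice of $d$.

(ii) Let
\[ g(x):=2\re\Bigl(\frac1{2\pi i}\int_\ell\frac{\Pi(dy)}{x-y}\Bigr). \]
The bound on $g$ follows from $|x-y|\ge1/2$ and
\[ \frac1{x-y}=\frac1x+\frac y{x^2}+\frac{y^2}{x^3}+\frac{y^3}{x^4}+\frac{y^4}{x^4(x-y)}. \]
For $u>0$, the function $f:=e^{-uw}$ is holomorphic and rapidly decreasing on $\overline{\mathbb H}$.
Hence, for $y\in\ell$, we have $\int_{\mathbb R}f(x)(x-y)^{-1}dx=2\pi if(y)$ and $\int_{\mathbb R}f(x)(x-\bar y)^{-1}dx=0$.
So $\int fg\,dx=D(u)$.
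Letting $u\to0$ gives $\int g\,dx=0$.
\end{proof}

Let $f_3(x):=\frac2\pi(1+x^2)^{-2}$.
This is the density of a scaled $t$-distribution with $3$ degrees of freedom.

\begin{Thm}\label{thm:counter}
Let $0<p<1$, $\re\lambda<3$, $q\notin\mathbb N$ and $\sum_{n\in N}n^{-\rho}<\infty$.
For every $\varepsilon\in(0,1)$ there is a probability density $\tilde f\ne f_3$ with $|\tilde f/f_3-1|\le\varepsilon$ and the following property.
If $Z=X+i$ and $\tilde Z=\tilde X+i$, where $X$ and $\tilde X$ have densities $f_3$ and $\tilde f$, then $E[M_n^\lambda]=E[\tilde M_n^\lambda]$ for all $n\in N$.
\end{Thm}

\begin{proof}
By homogeneity we may replace $Z$ and $\tilde Z$ by $Z/2$ and $\tilde Z/2$, so that $W=w(X)$.
The residue theorem gives
\[ \phi(u)=(1+pu/2)e^{-u}=e^{-\psi(u)},\qquad\psi(u):=u-\log(1+pu/2). \]
On $\Sigma(\pi/2)$ we have $|\psi'-1|\le p/2$.
So $\psi$ is injective there, $|\psi(u)/u-1|\le p/2$, and $|\arg(\psi(u)/u)|\le\min(p\pi/6,C|u|)$.
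Let
\[ G_a:=\{u\ne0:|\arg u|<\theta+a\min(1,|u|)\}, \]
and fix $a:=p\pi/12$.
Then $\psi(G_a)$ is contained in the set $G$ of Lemma \ref{lem:flat}, with $\omega=\theta+p\pi/4$ and a suitable $A$.

{\it Step 1: a perturbation of $\phi$.}
For small $\xi\in\mathbb C^4$ and $t\in G_a$, let
\[ h_\xi:=\sum_{j=1}^4\xi_jh_j,\qquad H_\xi:=h_\xi\circ\psi,\qquad u_\xi(t):=t\bigl(1+t^qH_\xi(t)\bigr)^{-1/q}. \]
Then $|u_\xi(t)-t|\le C|\xi|\mathcal E(t)$ and
\begin{equation}\label{eq:shift}
u_\xi(t)^{-q}=t^{-q}+H_\xi(t).
\end{equation}
Let $\Delta_u$ be the closed disc with center $u$ and radius $c_0\min(1,|u|^2)$.
If $c_0$ is small, then $\Delta_u\subset G_a$ for $u\in G_{a/2}$, and $\Delta_u\subset G_{a/2}$ for $u\in\overline{\Sigma(\theta)}\setminus\{0\}$.
By Rouch\'e's theorem, for all $u\in G_{a/2}$ and all $\xi$ in a small ball independent of $u$, the equation $u_\xi(t)=u$ has exactly one solution $t_\xi(u)$ in $\Delta_u$, counted with multiplicity.
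By the implicit function theorem, it is holomorphic in $(\xi,u)$.
It satisfies $|t_\xi(u)-u|\le C|\xi|\mathcal E(u)$.
Hence $D_\xi:=\phi\circ t_\xi-\phi$ satisfies $|D_\xi(u)|\le C|\xi|\mathcal E(u)e^{-\re u}$ on $G_{a/2}$.
By Cauchy's estimates on $\Delta_u$, it also satisfies \eqref{eq:Dbound} with $K=C|\xi|$.

{\it Step 2: the choice of $\xi$.}
Let $\Pi_\xi$ be the measure attached to $D_\xi$ in Lemma \ref{lem:real}.
By \eqref{eq:Pi}, the three functions $\xi\mapsto\int y^j\,\Pi_\xi(dy)$, $j=0,1,2$, are holomorphic and vanish at $\xi=0$.
The common zero set of three holomorphic functions of four variables has dimension at least one at each of its points.
So there are arbitrarily small common zeros $\xi\ne0$.
For such a $\xi$, take $g$ from Lemma \ref{lem:real} (ii) and put $\tilde f:=f_3+g$.
If $\xi$ is small enough, $\tilde f$ is a probability density with $|\tilde f/f_3-1|\le\varepsilon$, and $\tilde\phi=\phi\circ t_\xi$ on $\Sigma(\theta)$.
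If $\tilde\phi$ were equal to $\phi$, then $t_\xi(u)=u$ for small $u>0$, and \eqref{eq:shift} would give $h_\xi=0$.
Thus the two distributions are different.

{\it Step 3: equality of the moments.}
Both $S_n^q$ and $\tilde S_n^q$ are integrable, because $\re\lambda<3$.
On $\Sigma(\theta)$ we have $|\tilde\phi^n-\phi^n|\le n|D_\xi|$.
So we may integrate by parts in Lemma \ref{lem:frac}, and obtain
\[ \Gamma(-q)\bigl(E[\tilde S_n^q]-E[S_n^q]\bigr)=\lim_{r\to+0}\int_r^\infty u^{-q-1}\bigl(\phi(t_\xi(u))^n-\phi(u)^n\bigr)du. \]
In the first term we substitute $t=t_\xi(u)$.
By \eqref{eq:shift}, $u^{-q-1}du=(t^{-q-1}-H_\xi'(t)/q)\,dt$.
We deform the path of $t$ to the segment from $t_\xi(r)$ to $r$, followed by $[r,\infty)$.
The contribution of the segment tends to $0$, since $|t_\xi(r)-r|\le C\mathcal E(r)$.
Therefore the limit equals
\[ -\frac1q\int_0^\infty H_\xi'(t)e^{-n\psi(t)}dt=-\frac nq\int_0^\infty h_\xi(v)e^{-nv}dv, \]
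which vanishes for $n\in N$.
\end{proof}

\section{Characterizations of distributions on $\mathbb R$}\label{sec:char}

Fix $\alpha\in\mathbb H$ and $p$.
For a probability measure $\mu$ on $\mathbb R$, let $F_\mu(\lambda,n):=E[M_n^\lambda]$, where $Z=X+\alpha$ and $X$ has distribution $\mu$.
In particular, $F_\mu(\lambda,1)=\int(x+\alpha)^\lambda\mu(dx)$.

We first let $\lambda$ vary.
The variable $|M_n|$ is bounded below by a positive constant, so $F_\mu(\cdot,n)$ is holomorphic on $\{\re\lambda<0\}$ for every $\mu$.
As in \cite{OO}, a subset of this half-plane is called determining if two such functions which agree on it agree everywhere.
Any set with an accumulation point in the half-plane is an example.
The case $n=1$ of the following is \cite[Theorem 4.4 (ii)]{OO}.

\begin{Prop}\label{prop:fixed-n}
Let $p\ne1$ and $n\ge1$.
If $F_\mu(\lambda,n)=F_\nu(\lambda,n)$ for all $\lambda$ in a determining subset of $\{\re\lambda<0\}$, then $\mu=\nu$.
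\end{Prop}

\begin{proof}
The equality holds whenever $\re\lambda<0$.
If $p<0$, the values $\lambda=p,2p,\dots$ give all moments of the bounded variable $S_n$, so $\phi^n=\tilde\phi^n$.
If $p>0$, the same identity follows from Lemma \ref{lem:frac} with $k=0$ and the uniqueness of the Mellin transform.
The functions $\phi$ and $\tilde\phi$ are analytic on $(0,\infty)$ and tend to $1$ at $0$.
Hence $\phi=\tilde\phi$, and Lemma \ref{lem:equiv} applies.
\end{proof}

Now we fix $\lambda$ and let $n$ vary.

\begin{Def}
Let $\emptyset\ne N\subset\mathbb N$.
Let $\mathcal P_N$ be the set of probability measures $\mu$ on $\mathbb R$ such that $M_n^\lambda\in L^1$ for all $n\in N$ and, if $p>0$, $\int|x|^r\mu(dx)<\infty$ for some $r>p$.
We call $N$ a {\it determining set of sample sizes} if $\mu\mapsto(F_\mu(\lambda,n))_{n\in N}$ is injective on $\mathcal P_N$.
\end{Def}

If $p<0$ and $\re\lambda<0$, then $\mathcal P_N$ contains every probability measure on $\mathbb R$.
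If $0<p<1$ and $\re\lambda>p$, the moment condition follows from $M_n^\lambda\in L^1$, by \eqref{eq:comparable}.
In particular, for $0<p<1$ and $\lambda=1$, $\mathcal P_N$ is the set of distributions with finite mean.

\begin{Thm}\label{thm:main}
Let $\alpha\in\mathbb H$, $0<|p|\le1$ and $\re\lambda\ne0$.
A non-empty set $N\subset\mathbb N$ is a determining set of sample sizes if and only if
\begin{equation}\label{eq:admissible}
\lambda/p\notin\mathbb N,\qquad|\re(1/\lambda)|\ge1/2,
\end{equation}
and one of the following holds:\\
(i) $-1\le p<0$ and $N$ is infinite.\\
(ii) $0<p<1$ and $\sum_{n\in N}n^{-1/(2-p)}=\infty$.
\end{Thm}

\begin{proof}
Sufficiency follows from Lemma \ref{lem:mean} (i) and Theorem \ref{thm:neg} in case (i), and from Theorem \ref{thm:pos} in case (ii).
We prove necessity by going through the remaining cases.

{\it Case 1: $N$ is finite, or $q\in\mathbb N$.}
Consider the distributions on $\{0,1,\dots,k\}$, which form a simplex of dimension $k$.
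The data are determined by finitely many continuous functions on this simplex, whose number does not depend on $k$.
These are $F_\mu(\lambda,n)$, $n\in N$, if $N$ is finite, and $E[W],\dots,E[W^q]$ if $q\in\mathbb N$.
By invariance of domain, they do not separate points when $k$ is large.

{\it Case 2: $|\re(1/\lambda)|<1/2$.}
The argument of $b:=e^{2\pi i/\lambda}$ is $2\pi\re(1/\lambda)\in(-\pi,\pi)\setminus\{0\}$.
So the lines $\mathbb R+i$ and $b(\mathbb R+i)$ meet.
That is, $x+i=b(y+i)$ for some real $x\ne y$.
Then $\log(x+i)-\log(y+i)=2\pi i/\lambda$, and the point masses at $x$ and $y$ give the same data.

From now on we may assume \eqref{eq:admissible}, and hence $|\lambda|\le2$.

{\it Case 3: $0<p<1$ and the series converges.}
This is Theorem \ref{thm:counter}.
Both densities there have all moments of order less than $3$, so they belong to $\mathcal P_N$.

{\it Case 4: $p=1$.}
Here $q=\lambda\ne2$, so $\re q<2$.
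We have $\phi(u)=e^{-u}E[e^{iuX}]$ and $\re S_n=n$.
For $X\in L^2$, Fubini's theorem gives
\[ \Gamma(2-q)E[S_n^q]=\int_0^\infty u^{1-q}(\phi^n)''(u)\,du. \]
Let $s(t):=(\sin t)/t$, and let $f_0$ be the probability density proportional to $s(x/4)^4+s(x/4+1)^4$.
It is comparable to $(1+x^4)^{-1}$, and its Fourier transform vanishes outside $[-1,1]$.
Fix a non-zero real $b\in C_c^\infty((1,2))$.
For $a\in\prod_{j=1}^3(4^j,2\cdot4^j)$, let $g_a$ be the real Schwartz function with
\[ \int e^{iux}g_a(x)\,dx=e^{|u|}\sum_{j=1}^3b(|u|/a_j). \]
For small $\varepsilon>0$, $f_0+\varepsilon g_a$ is a density in $\mathcal P_N$.
Since the supports are disjoint, it satisfies $\phi(u)^n=\phi_0(u)^n+\varepsilon^n\sum_jb(u/a_j)^n$, where $\phi_0$ corresponds to $f_0$.
So for every $n$, $E[S_n^q]$ depends on $a$ only through $\sum_ja_j^{-q}$.
This is a continuous map from an open subset of $\mathbb R^3$ to $\mathbb C$, so it is not injective.
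Distinct $a$ give distinct densities, and the proof is complete.
\end{proof}

\begin{Exa}
Let $\lambda=1$ and $1/p\notin\mathbb N$.
If $p<0$, then $\{j!:j\ge2\}$ is determining.
If $0<p<1$ and $s\ge1$, then $\{\lfloor j^s\rfloor:j\ge1\}$ is determining exactly when $s\le2-p$.
So the classical M\"untz condition $\sum_{n\in N}1/n=\infty$ is not necessary, but the squares do not suffice.
\end{Exa}

\begin{Rem}
(i) The second condition in \eqref{eq:admissible} says that $|\lambda-1|\le1$ or $|\lambda+1|\le1$.
This is Royster's condition \cite{Ro} for the univalence of a complex power.\\
(ii) For $0<p<1$ and $\re\lambda\le p$, the moment condition in the definition of $\mathcal P_N$ is a real restriction.
We make no claim about determining sets of sample sizes without it.
\end{Rem}

\section{Applications}\label{sec:appl}

We finally revisit the three families treated in \cite[Section 5]{OO}.

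\subsection{Cauchy distributions}

The following is a converse to \cite[Theorem 7.1]{AOO} and \cite[Theorem 5.1]{OO}.

\begin{Cor}\label{cor:Cauchy}
Let $-1\le p<0$, $\alpha\in\mathbb H$ and $Z=X+\alpha$, where $X$ is real-valued.
If $E[M_n]$ exists and takes the same value for infinitely many $n$, then $X$ is constant or has a Cauchy distribution.
\end{Cor}

\begin{proof}
The common value $\gamma$ lies in $\mathbb H$.
By Lemma \ref{lem:mean} (i), we can apply Theorem \ref{thm:neg} with $\lambda=1$ and $\tilde Z\equiv\gamma$.
This gives $E[e^{itX}]=e^{i(\gamma-\alpha)t}$ for $t\ge0$.
Necessarily $\im(\gamma-\alpha)\ge0$, and the assertion follows.
\end{proof}

\subsection{$t$-distributions}

For positive powers, the threshold in Theorem \ref{thm:main} is already attained at a single distribution.
Theorems \ref{thm:pos} and \ref{thm:counter} give the following.

\begin{Cor}
Let $0<p<1$, $1/p\notin\mathbb N$ and $\alpha=i$.
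The values $E[M_n]$, $n\in N$, characterize the density $f_3$ among the distributions with finite mean if and only if $\sum_{n\in N}n^{-1/(2-p)}=\infty$.
\end{Cor}

\subsection{Poincar\'e distributions}

By \cite[Proposition 5.3]{OO}, a random variable $Z$ with a Poincar\'e distribution satisfies, for some $\gamma\in\mathbb H$,
\begin{equation}\label{eq:exp}
E[e^{itZ}]=e^{i\gamma t},\qquad t\ge0.
\end{equation}
The invariance in \cite[Theorem 5.4]{OO} follows from this identity alone.
Under the assumptions in (ii) below, it also forces this identity.

\begin{Thm}\label{thm:Poincare}
Let $Z$ be $\mathbb H$-valued and let $\gamma\in\mathbb H$.\\
(i) If \eqref{eq:exp} holds, then $E[M_n^\lambda]=\gamma^\lambda$ for all $p$, $n$ and $\lambda$ such that $M_n^\lambda\in L^1$.\\
(ii) Let $0<|p|<1$ and $1/p\notin\mathbb N$, and assume that $Z^p\in L^r$ for some $r>1$.
If $E[M_n]=\gamma$ for all $n$ in a set $N$ with $\sum_{n\in N}n^{-1/(2-|p|)}=\infty$, then \eqref{eq:exp} holds.
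\end{Thm}

\begin{proof}
(i) We integrate one variable at a time, as is done for the Cauchy distribution in \cite{AOO}.
By Lemma \ref{lem:equiv}, $E[f(Z)]=f(\gamma)$ for every bounded holomorphic $f$ on $\mathbb H$.
The power mean is a holomorphic map from $\mathbb H^n$ to $\mathbb H$ which sends $(\gamma,\dots,\gamma)$ to $\gamma$.
Hence $E[f(M_n)]=f(\gamma)$ for the same $f$, by Fubini's theorem.
For an integer $k\ge|\re\lambda|$ and $\varepsilon>0$, take
\[ f(z):=z^\lambda\Bigl(\frac z{(z+i\varepsilon)(1-i\varepsilon z)}\Bigr)^k. \]
This function is bounded on $\mathbb H$, and $|f(z)|\le|z^\lambda|$.
Let $\varepsilon\to0$ and use dominated convergence.

(ii) Apply Theorem \ref{thm:pos} with $\lambda=1$ and $\tilde Z\equiv\gamma$.
\end{proof}

\end{document}
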